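# A Short Convergence Proof for Heterogeneous Fictitious Play in Zero-sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Sayin and Cetiner that two-timescale fictitious play with player-dependent learning rates reaches equilibrium in zero-sum stochastic games whenever the discount factor is at most the product of the step-size ratios. The proof works on a single sample path and reduces the theorem to two inequalities between two numbers. It includes the case of equality, holds under a weaker bound on the discount factor, and invokes no theorem from stochastic approximation.

## 1. Introduction

Agents who learn independently in a shared environment have no reason to learn at the same speed. The stochastic games of Shapley (1953) are a natural setting in which to ask whether equilibrium emerges nonetheless.

For repeated zero-sum matrix games, Robinson (1951) proved that fictitious play approaches the equilibrium set. Harris (1998) and Hofbauer and Sorin (2006) analyzed it in continuous time by differentiating the best-response payoffs. For stochastic games, Leslie et al. (2020) studied best-response dynamics with a common, slowly updated continuation payoff. Sayin et al. (2020) let each player keep her own $Q$-function estimate, in which case the estimated stage games need not be zero-sum.

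Sayin and Cetiner (2022) extended the latter result to player-dependent step sizes. Their condition is $\gamma\le d_\alpha d_\beta$, where $\gamma$ is the discount factor and $d_\alpha,d_\beta$ are the limiting ratios of the fast and the slow step sizes. Their proof combines the limit-set theory of Benaïm et al. (2005), a truncated Lyapunov function with a slack parameter, a tracking bound for the minimax values of the estimated games, an asynchronous convergence lemma in the style of Tsitsiklis (1994), and a comparison between weighted and unweighted errors. Arslantas et al. (2023) used the Lyapunov approach for a broader family of dynamics with small discount factors, allowing slow step sizes that are not comparable. We know of no simpler earlier proof.

In this paper, we measure every estimate against the fixed solution of Shapley's equation, so the minimax values of the estimated games never appear. Only two numbers matter: the limit superior $U$ of the sum of the players' value errors, and the limit superior $M$ of the sum of their $Q$-function errors. Adding the two slow updates bounds $M$ from above, and one integration on the fast timescale bounds it from below:
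$$
d_\alpha U\;\le\; M\;\le\;(2-d_\beta)\,\gamma\, U .
$$
The left inequality is strict when $d_\alpha<1$ and $U>0$, and the hypothesis then forces $U=0$. This replaces the five ingredients listed above. Besides the equations of Shapley and Bellman, we use only the Arzelà–Ascoli theorem and the calculus of Lipschitz functions.

Several ideas are borrowed. The asymptotic nonnegativity of the errors, and the weights $d_\alpha$ and $1$ on the players' values, come from Sayin and Cetiner (2022). The differentiation of best-response payoffs follows Harris (1998) and Hofbauer and Sorin (2006). Taking limits of shifted interpolations is the usual first step of the ODE method (Benaïm et al., 2005; Borkar, 2008). We prove all that we use from these sources.

Section 2 sets up the game and the dynamics. Section 3 states the theorem and Section 4 proves it. Section 5 shows by example in what sense the strategies can be said to converge, and Section 6 concludes. The two lemmas are proved in Appendices A and B.

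## 2. Independent Learning in Zero-sum Stochastic Games

The game has a finite state set $S$, a finite set $A=A^1\times A^2$ of action profiles, stage payoffs $r^1=-r^2:S\times A\to\mathbb R$, transition probabilities $p(s'|s,a)$, and a discount factor $\gamma\in[0,1)$. The opponent of player $i$ is $-i$. We identify actions with the vertices of the simplex $\Delta(A^i)$ and extend functions on $A$ bilinearly. For $v:S\to\mathbb R$, write
$$
(Pv)(s,a)=\sum_{s'}p(s'|s,a)\,v(s').
$$
A stationary strategy is a map $\pi^i:S\to\Delta(A^i)$. Under a profile $\pi$, the payoff of player $i$ from state $s$ is $J^i(s,\pi)=\mathbb E\{\sum_{k\ge0}\gamma^kr^i(s_k,a_k)\mid s_0=s\}$.

**Definition 1 (Stationary Equilibrium).** A stationary profile $\pi$ is an equilibrium if $J^i(s,\pi)\ge J^i(s,\tilde\pi^i,\pi^{-i})$ for all $s$, $i$ and $\tilde\pi^i$. The set of such profiles is $\Pi_*$.

We use two classical facts.

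- **Shapley's equation** (Shapley, 1953). There are unique functions $v_*^i:S\to\mathbb R$ such that, with $Q_*^i:=r^i+\gamma Pv_*^i$,
$$
v_*^i(s)=\min_{\mu\in\Delta(A^{-i})}\ \max_{a^i\in A^i}\ Q_*^i(s,a^i,\mu)\qquad\text{for all }s. \tag{1}
$$
They satisfy $v_*^1+v_*^2=0$, and hence $Q_*^1+Q_*^2=0$.

- **Bellman's equation** (e.g., Filar and Vrieze, 1997). For any stationary $\pi^{-i}$, the system
$$
v(s)=\max_{a^i\in A^i}\ (r^i+\gamma Pv)(s,a^i,\pi^{-i}(s))\qquad\text{for all }s \tag{2}
$$
has a unique solution, and $v(s)$ is the largest payoff player $i$ can obtain from $s$ against $\pi^{-i}$. Her *associated $Q$-function* is $r^i+\gamma Pv$.

The dynamics are those of Sayin and Cetiner (2022). Player $i$ holds a belief $\pi_k^{-i}$ about her opponent's strategy and an estimate $Q_k^i$ of her own $Q$-function, both initialized arbitrarily. Her value estimate is
$$
v_k^i(s)=\max_{a^i\in A^i}Q_k^i(s,a^i,\pi_k^{-i}(s)). \tag{3}
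$$
At stage $k$, she plays any action $a_k^i$ that attains this maximum at the current state $s=s_k$. With $c=c_k(s)$ the number of earlier visits to $s$, she then sets
$$
\begin{aligned}
\pi_{k+1}^{-i}(s)&=\pi_k^{-i}(s)+\alpha_c^i\,\big(a_k^{-i}-\pi_k^{-i}(s)\big),\\
Q_{k+1}^i(s,a)&=Q_k^i(s,a)+\beta_c^i\,\big(r^i+\gamma Pv_k^i-Q_k^i\big)(s,a)\qquad\text{for all }a\in A,
\end{aligned}\tag{4}
$$
where $\alpha_c^i,\beta_c^i\in(0,1)$. Nothing changes at the other states.

## 3. Convergence Results

**Assumption 2 (Visits).** Almost surely, the play returns to each state infinitely many times.

**Assumption 3 (Step Sizes).**

(a) For each $i$, the sequences $\alpha_c^i$, $\beta_c^i$ and $\beta_c^i/\alpha_c^i$ tend to zero, and $\sum_c\alpha_c^i=\sum_c\beta_c^i=\infty$.

(b) After relabeling the players if necessary, $\alpha_c^2/\alpha_c^1\to d_\alpha\in(0,1]$.

For the slow step sizes, define
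$$
d_\beta:=\liminf_{c\to\infty}\frac{\min\{\beta_c^1,\beta_c^2\}}{\max\{\beta_c^1,\beta_c^2\}}\in[0,1].
$$
Sayin and Cetiner assume in addition that $\beta_c^j/\beta_c^{-j}$ has a limit in $(0,1]$ for one of the players $j$. That limit then equals our $d_\beta$.

**Theorem 4 (Convergence Result).** *Let the players follow (4) under Assumptions 2 and 3. Suppose that $\gamma\le d_\alpha d_\beta$ or, more generally, that $\kappa:=(2-d_\beta)\gamma$ satisfies*
$$
\kappa\le d_\alpha\qquad\text{and}\qquad\kappa<1. \tag{5}
$$
*Then, with probability one,*
$$
Q_k^i\to Q_*^i,\qquad v_k^i\to v_*^i\qquad(i=1,2),\qquad\qquad \operatorname{dist}(\pi_k,\Pi_*)\to0.
$$
*Every limit point of $\pi_k$ is a stationary equilibrium with associated $Q$-functions $(Q_*^1,Q_*^2)$. If the equilibrium is unique, then $\pi_k$ converges to it.*

To see that $\gamma\le d_\alpha d_\beta$ implies (5), note that it gives
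$$
\kappa\le d_\alpha d_\beta(2-d_\beta)\le d_\alpha\qquad\text{and}\qquad\kappa\le(2-\gamma)\gamma<1 .
$$
The case $\gamma=d_\alpha d_\beta$ is part of the original statement, but the original proof needs a parameter in the interval $(1,d_\alpha d_\beta/\gamma)$, which is then empty. Our proof covers this case. Condition (5) also holds whenever $\gamma<d_\alpha/2$, however different the slow step sizes are.

The original statement writes the convergence of beliefs as $\pi_k\to\pi_*$ for some equilibrium $\pi_*$. When there are several equilibria, this must be read as convergence to the set $\Pi_*$, which is also what the original argument yields. Section 5 shows that the claim of a single limit is false in general.

**Corollary 5 (Matrix Games).** *In a repeated zero-sum matrix game, suppose that the fictitious-play step sizes $\alpha_c^1,\alpha_c^2$ vanish, are not summable, and have a ratio with a finite positive limit. Then the beliefs approach the equilibrium set.*

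This is the case of one state, $\gamma=0$ and $Q_0^i=r^i$. The slow step sizes then have no effect, and $\beta_c^i=\alpha_c^i/(1+\sum_{m\le c}\alpha_m^i)$ is an admissible choice.

## 4. Proof of the Convergence Result – Theorem 4

Fix a sample path on which every state is visited infinitely often. The rest of the argument is deterministic. All iterates are bounded, since induction in (4) gives $\|Q_k^i\|_\infty\le\max\{\|Q_0^i\|_\infty,\|r^i\|_\infty/(1-\gamma)\}$.

Define the errors $u_k^i:=v_k^i-v_*^i$ and $q_k^i:=Q_k^i-Q_*^i$, and the two numbers
$$
U:=\max_{s}\ \limsup_{k\to\infty}\ (u_k^1+u_k^2)(s),\qquad
M:=\max_{s,a}\ \limsup_{k\to\infty}\ (q_k^1+q_k^2)(s,a).
$$
At each pair $(s,a)$, the slow update reads
$$
q_{k+1}^i=q_k^i+b_k^i\,(\gamma Pu_k^i-q_k^i),\qquad b_k^i:=\mathbb I_{\{s_k=s\}}\,\beta^i_{c_k(s)}, \tag{6}
$$
and $\sum_kb_k^i=\infty$. We handle it with the following standard fact, proved in Appendix A.

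**Lemma 6 (Averaging).** *Let $y_{k+1}=y_k+b_k(z_k-y_k)$, where $(z_k)$ is bounded, $b_k\in[0,1]$ and $\sum_kb_k=\infty$. Then $\liminf z_k\le\liminf y_k\le\limsup y_k\le\limsup z_k$.*

**Step 1: The errors are asymptotically nonnegative.** By (1), $\max_{a^i}Q_*^i(s,a^i,\pi_k^{-i}(s))\ge v_*^i(s)$. Hence (3) gives
$$
u_k^i(s)\ge\min_a q_k^i(s,a).
$$
Let $\ell:=\min_s\liminf_k u_k^i(s)$. Lemma 6 and (6) give $\liminf_k q_k^i(s,a)\ge\gamma\ell$ for all $(s,a)$. Thus $\ell\ge\gamma\ell$, that is, $\ell\ge0$.

This holds for both players, so $\limsup_k u_k^i(s)\le U$ as well. Applying Lemma 6 to (6) once more, we obtain:
$$
\begin{gathered}
\text{all limit points of }u_k^i(s)\text{ lie in }[0,U];\\
\text{all limit points of }\gamma(Pu_k^i)(s,a)\text{ and of }q_k^i(s,a)\text{ lie in }[0,\gamma U].
\end{gathered}\tag{7}
$$

**Step 2: An upper bound on $M$.** Fix $(s,a)$. At stage $k$, let $j=j(k)$ be a player with the smaller of the step sizes $\beta^1_{c_k(s)},\beta^2_{c_k(s)}$, and let $\theta_k\in(0,1]$ be the ratio of the smaller to the larger. Put $b_k:=\max\{b_k^1,b_k^2\}$, so that $b_k^j=\theta_kb_k$.

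Adding the two equations (6) shows that $y_k:=q_k^1+q_k^2$ satisfies $y_{k+1}=y_k+b_k(z_k-y_k)$, where
$$
z_k=\gamma P(u_k^1+u_k^2)+(1-\theta_k)\,(q_k^j-\gamma Pu_k^j).
$$
The first term has limit superior at most $\gamma U$. By (7), the second has limit superior at most $(1-d_\beta)\gamma U$. Lemma 6 therefore gives
$$
M\le\kappa U. \tag{8}
$$

**Step 3: A lower bound on $M$.** The next lemma describes the value errors on the fast timescale, around stages at which their sum approaches $U$. It is proved in Appendix B.

**Lemma 7 (Limit Path).** *There are Lipschitz functions $w^1,w^2:\mathbb R\to[0,U]$ such that $w^1(0)+w^2(0)=U$ and*
$$
\dot w^1+w^1+\frac{\dot w^2}{d_\alpha}+w^2\le M\qquad\text{almost everywhere.} \tag{9}
$$

Multiplying (9) by $d_\alpha e^{d_\alpha t}$ gives
$$
\frac{\mathrm d}{\mathrm dt}\Big[e^{d_\alpha t}(d_\alpha w^1+w^2)\Big]+(1-d_\alpha)\,d_\alpha e^{d_\alpha t}w^1\le d_\alpha e^{d_\alpha t}M .
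$$
Integrate over $(-\infty,0]$, and use $w^1(0)+w^2(0)=U$, to obtain
$$
d_\alpha U+(1-d_\alpha)R\le M,\qquad R:=w^2(0)+\int_{-\infty}^0d_\alpha e^{d_\alpha t}w^1(t)\,\mathrm dt\ \ge0. \tag{10}
$$

**Step 4: Convergence.** By (8) and (10),
$$
d_\alpha U+(1-d_\alpha)R\le\kappa U.
$$
If $d_\alpha=1$, then $U=0$ because $\kappa<1$. If $d_\alpha<1$, then $R=0$ because $\kappa\le d_\alpha$. Since $w^1$ is continuous and nonnegative, this forces $w^1(0)=w^2(0)=0$, so again $U=0$. By (7), $v_k^i\to v_*^i$ and $Q_k^i\to Q_*^i$.

Finally, let $\pi$ be a limit point of $\pi_k$. Passing to the limit in (3) shows that $v_*^i$ solves (2). Hence $v_*^i$ is player $i$'s best payoff against $\pi^{-i}$, and $Q_*^i$ is her associated $Q$-function. In particular, $J^i(s,\pi)\le v_*^i(s)$ for $i=1,2$. Both sides sum to zero over $i$, so equality holds and $\pi\in\Pi_*$. The set of stationary profiles is compact, so $\operatorname{dist}(\pi_k,\Pi_*)\to0$. ∎

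## 5. Illustrative Example

We now show that convergence to $\Pi_*$ cannot be improved to convergence to a point. Moon (2026) established this phenomenon for classical fictitious play, and the game below is taken from that paper. We check it directly for arbitrary step sizes satisfying Assumption 3.

Take one state, any $\gamma$, the initial estimates $Q_0^i=r^i$, and
$$
r^1=\begin{pmatrix}1&0&1/4\\0&1&1/4\end{pmatrix}.
$$
By (4), all entries of $Q_k^i-r^i$ are equal, so the best responses are those of $r^i$. Let $x_k:=\pi_k^1(\text{row }1)$ and $\delta_k:=\pi_k^2(\text{column }1)-\pi_k^2(\text{column }2)$. The play is as follows.

- Player 1 plays row 1 if $\delta_k>0$ and row 2 if $\delta_k<0$.
- Player 2 can play column 1 only if $x_k\le1/4$, and column 2 only if $x_k\ge3/4$. She must do so when the corresponding inequality is strict.

For each finite history of actions, $\delta_k$ is a nonconstant affine function of $\delta_0$. Choosing $\delta_0$ outside a countable set therefore ensures that $\delta_k\ne0$ for all $k$.

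If $\delta_k$ were eventually positive, then $x_k\to1$. Column 2 would then be played from some stage on, giving $\delta_k\to-1$, a contradiction. By symmetry, $\delta_k$ is not eventually negative either, so it changes sign infinitely often in both directions. A change from positive to negative requires column 2, and the reverse requires column 1. Hence, under any tie-breaking rule,
$$
\liminf_k x_k\le\tfrac14<\tfrac34\le\limsup_k x_k .
$$

## 6. Conclusion

The convergence of heterogeneous two-timescale fictitious play follows from the sign of the errors and one inequality on each timescale. The argument covers the whole range $\gamma\le d_\alpha d_\beta$, and it shows that a mismatch in the slow step sizes costs at most a factor of two in the bound on the discount factor. We have not determined whether any such bound is necessary.

## Appendix A. Proof of Lemma 6

If $z_k\le L$ for all $k\ge m$, then $y_n-L\le(y_m-L)\prod_{k=m}^{n-1}(1-b_k)$ for $n>m$. The product tends to zero because $\sum_kb_k=\infty$. Hence $\limsup y_k\le L$ for every $L>\limsup z_k$. Changing signs gives the lower bound. ∎

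## Appendix B. Proof of Lemma 7

**The limit path.** Fix a state $s$ that attains the maximum defining $U$, and drop it from the notation. The beliefs and estimates at $s$ change only when $s$ is visited, so we index them, and the actions played at $s$, by the visit count $c$.

Place visit $c$ at time $t_c:=\sum_{m<c}\alpha_m^1$. Interpolate $\pi_c$ and $Q_c$ linearly between these times, and set $a(t):=a_c$ on $[t_c,t_{c+1})$. With $\rho^1:=1$ and $\rho^2:=d_\alpha$, the updates (4) and Assumption 3 give, between the times $t_c$ and as $t\to\infty$,
$$
\dot\pi^{-i}(t)=\rho^i\big(a^{-i}(t)-\pi^{-i}(t)\big)+o(1),\qquad \dot Q^i(t)=o(1). \tag{11}
$$
The interpolation is bounded and Lipschitz. On $[t_c,t_{c+1})$ it differs from $(\pi_c,Q_c)$ by $o(1)$.

Choose visit times $T_n\to\infty$ along which $u^1+u^2\to U$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $(\pi,Q)(T_n+\cdot)$ converges locally uniformly on $\mathbb R$ to a Lipschitz limit $(x,G)$. By (11), $G=(G^1,G^2)$ is constant. Define the Lipschitz functions
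$$
w^i(t):=\max_{a^i\in A^i}G^i(a^i,x^{-i}(t))-v_*^i. \tag{12}
$$
Then $w^1(0)+w^2(0)=U$. Each $(x(t),G)$ is a limit point of $(\pi_c,Q_c)$, so (7) gives $w^i(t)\in[0,U]$. Since $Q_c^1+Q_c^2=q_c^1+q_c^2$, every entry of $G^1+G^2$ is at most $M$.

**The limit moves toward best responses.** Fix a time $t$ at which $x$, $w^1$ and $w^2$ are differentiable, as they are almost everywhere. Let $B^i$ be the set of maximizers in (12) at $t$. We claim that
$$
\sigma^i:=x^i(t)+\frac{\dot x^i(t)}{\rho^{-i}}\ \in\ \Delta(B^i). \tag{13}
$$
Integrating (11) and passing to the limit gives, for $h>0$,
$$
\frac1h\int_t^{t+h}x^i(\tau)\,\mathrm d\tau+\frac{x^i(t+h)-x^i(t)}{\rho^{-i}h}
=\lim_{n\to\infty}\frac1h\int_t^{t+h}a^i(T_n+\tau)\,\mathrm d\tau .
$$
Actions outside $B^i$ fall short of the maximum in (12) by a positive margin. By continuity of $x$ and locally uniform convergence, there is therefore an $h_0>0$ such that, for all large $n$, player $i$ uses only actions in $B^i$ during $[T_n+t,\,T_n+t+h_0]$. For $h\le h_0$, the right-hand side thus lies in the closed convex set $\Delta(B^i)$. Letting $h\downarrow0$ proves (13).

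**The differential inequality.** By (12) and (13), the function
$$
\tau\longmapsto w^i(\tau)+v_*^i-G^i(\sigma^i,x^{-i}(\tau))
$$
is nonnegative and vanishes at $\tau=t$, so its derivative at $t$ is zero. Since $\dot x^{-i}(t)=\rho^i(\sigma^{-i}-x^{-i}(t))$, this says that
$$
\dot w^i(t)=G^i(\sigma^i,\dot x^{-i}(t))=\rho^i\big(G^i(\sigma^1,\sigma^2)-v_*^i-w^i(t)\big).
$$
Divide by $\rho^i$, add over the two players, and use $v_*^1+v_*^2=0$:
$$
\sum_{i=1}^2\Big(\frac{\dot w^i(t)}{\rho^i}+w^i(t)\Big)=(G^1+G^2)(\sigma^1,\sigma^2)\le M .
$$
This is (9). ∎
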